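# On the Price of Infinite Gradients in Autoencoder Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoder energies that reliably prune superfluous latent dimensions need penalties with an infinite gradient at zero, and a natural way to cope with such gradients is to reduce the step size. We ask whether this works. For the penalty $|a|^p$ on the scale $a$ of each latent dimension, the answer changes at $p^*=(3-\sqrt5)/2\approx0.382$, the inverse square of the golden ratio. Below $p^*$, a range that includes the logarithmic penalty associated with variational autoencoders, every step-size sequence that decreases to zero with divergent sum fails. For any smooth reconstruction term, almost no initialization converges to a point where even one dimension is pruned. Above $p^*$, pruning is possible exactly when $\sum_t\eta_t^{1/((1-p)(2-p))}<\infty$. We also settle the critical case, find the order of the expected lifetime of a pruned dimension, and show that smoothing the penalty to $(a^2+\gamma_t)^{p/2}$ repairs the failure at the sharp scale $\gamma_t\gg\eta_t^{2/(1-p)}$.

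## 1 Introduction

Consider training points $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ near a low-dimensional manifold, an encoder that assigns them codes $z^{(i)}\in\mathbb R^\kappa$, and a decoder $\mu_x(\cdot;\theta)$. Let $z_k\in\mathbb R^n$ collect the $k$-th coordinates of all the codes. Dai, Wenliang and Wipf [2021] study the energy

$$\mathcal L_{g,h}=g\Big(\frac1{dn}\sum_{i=1}^n\|x^{(i)}-\mu_x(z^{(i)};\theta)\|_2^2\Big)+\frac1d\sum_{k=1}^\kappa h\Big(\frac1n\|z_k\|_2^2\Big).\tag{1}$$

They call a representation *optimal sparse* if it reconstructs the data exactly with as many rows $z_k=0$ as possible. They prove that penalties with bounded gradients cannot guarantee such representations at global minima, and they relate the choice $h=\log$ to limits of the variational autoencoder (VAE). They conclude that infinite gradients should be accommodated, for instance through smaller steps.

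This leaves a question about training: *can smaller steps actually accommodate an infinite gradient?* Smaller steps make a dangerously close approach to zero rarer per iteration, but they also require more iterations. We determine which effect wins.

Our analysis has three parts. Section 2 specifies the training dynamics. Section 3 contains the main result, a necessary and sufficient condition on the step sizes for gradient descent to prune. Section 4 identifies how much smoothing is needed when this condition fails. All proofs are in Section 6.

Related work on VAE sparsity addresses minimizers and loss surfaces [Zheng et al., 2022; Lu et al., 2025]. Subgradient convergence theory assumes a locally Lipschitz objective [Davis et al., 2020], while non-Lipschitz penalties are usually handled by smoothing or proximal steps [Chartrand and Yin, 2008; Attouch et al., 2013]. Known chaotic behavior of gradient descent on smooth losses arises at large step sizes [Chen et al., 2023; Liang and Montúfar, 2025], whereas our obstruction persists as the steps vanish.

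The closest mathematics comes from ergodic theory. A gradient step on $\log|a|$ is a rescaled Boole transformation [Adler and Weiss, 1973]. Coates, Luzzatto and Muhammad [2022, Theorem B] characterize when a class of interval maps with singularities and neutral fixed points has a finite absolutely continuous invariant measure. For one isolated variable and a constant step, their criterion predicts the location of our threshold. Our contribution is the convergence criterion for decreasing steps, with any number of singular variables coupled to an arbitrary smooth network, together with the lifetime and smoothing thresholds.

## 2 Pruning Latent Dimensions via Gradient Descent

### 2.1 Gated Encoders and Schedules

Write each row as $z_k=a_k\sqrt n\,e_k/\|e_k\|_2$. Here $e_k$ is an encoder feature evaluated across the data, and the *gate* $a_k\in\mathbb R$ is a trainable scale, as in a final normalization layer. Then $\frac1n\|z_k\|_2^2=a_k^2$, and dimension $k$ is pruned exactly when $a_k=0$. Penalizing such gates is the basis of network slimming [Liu et al., 2017], where exponents $p=1/4,1/2,3/4$ have been used [Bui et al., 2020].

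Let $w$ collect all other parameters. For $p<1$ and $\gamma\ge0$, put

$$\psi_\gamma(a)=\tfrac1p(a^2+\gamma)^{p/2},\qquad\text{with }\ \psi_\gamma(a)=\tfrac12\log(a^2+\gamma)\ \text{ if }p=0.$$

The range $p<1$ is exactly where $\psi_0'$ is unbounded at zero. For power or logarithmic $h$, the energy (1) is a constant multiple of $F(a,w)+\sum_k\psi_0(a_k)$. The term $F$ contains the reconstruction cost and any smooth penalties on the weights. We study

$$a_{t+1,k}=a_{t,k}-\eta_t\big[\psi_{\gamma_t}'(a_{t,k})+\partial_{a_k}F_t(a_t,w_t)\big],\qquad w_{t+1}=w_t-\eta_t\nabla_wF_t(a_t,w_t),\tag{2}$$

with the convention $\psi_0'(0)=0$. The functions $F_t$ come from a finite family of $C^3$ functions on an open set $\Omega$. This covers full-batch training and any fixed sequence of minibatches.

**Definition 1** *A **schedule** consists of nonincreasing steps $\eta_t\to0$ with $\sum_t\eta_t=\infty$, and smoothing levels $\gamma_t\ge0$ with $\gamma_t\to0$. It is **lightly smoothed** if $\gamma_t\le\Gamma\eta_t^{2/(1-p)}$ for some constant $\Gamma$, which includes $\gamma_t\equiv0$. It is **strongly smoothed** if $\gamma_t/\eta_t^{2/(1-p)}\to\infty$.*

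**Remark 1** As is usual for statements about almost every initialization [Lee et al., 2016], we assume that preimages of null sets under each update are null. This holds if the Jacobian of the update is invertible almost everywhere. For $\gamma_t=0$ it suffices that $\eta_t\nabla^2F_t\prec I$, since $\psi_0''<0$. For any fixed $\gamma_t$, it can fail for only countably many values of $\eta_t$, because the Hessian has finitely many eigenvalues at each point.

**Remark 2** For positive results we take $F_t=F$ and use the following target. A point of $\Omega$ is a *pruned minimizer* if its set $S$ of zero gates is nonempty and its other coordinates form a critical point, with positive definite Hessian, of $F+\sum_{k\notin S}\psi_0(a_k)$ restricted to $a_S=0$. Our negative results need no such condition.

### 2.2 Relevance to the Logarithmic Penalty

The counterexample behind Theorem 4 of Dai et al. [2021] uses only that $h$ is finite and continuous at zero, so it also applies to every $p>0$. Within our family, a guarantee of optimal sparsity therefore requires $p\le0$.

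A known identity already suggests trouble at $p=0$. With one gate and $F=a^2/2$, the update is $a\mapsto(1-\eta)a-\eta/a$. For every $\eta\in(0,1)$, this map preserves the standard Cauchy distribution [Umeno and Okubo, 2015]. A gate initialized from that distribution keeps it forever, although gradient flow reaches zero in finite time. We next show how far this failure extends.

## 3 Can Smaller Steps Accommodate an Infinite Gradient?

### 3.1 A Sharp Step-Size Criterion

Define

$$\alpha=\frac1{(1-p)(2-p)},\qquad p^*=\frac{3-\sqrt5}2,\qquad \omega(\eta)=\begin{cases}\eta^\alpha,&p>p^*,\\ \eta/\log(e+1/\eta),&p=p^*,\\ \eta,&p<p^*.\end{cases}$$

Note that $\alpha=1$ exactly at $p=p^*$, and that $\alpha>1$ above it.

**Theorem 2** *Run (2) with a lightly smoothed schedule.*

*(a) If $\sum_t\omega(\eta_t)=\infty$, then the initializations that converge to a point of $\Omega$ with at least one zero gate form a Lebesgue null set.*

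*(b) If $\sum_t\omega(\eta_t)<\infty$ and $F_t=F$, then every pruned minimizer has a neighborhood $\mathcal N$ with the following property. When (2) is started at time $t_0$ from a uniformly random point of $\mathcal N$, its probability of converging to that minimizer tends to one as $t_0\to\infty$.*

For $p<p^*$, every schedule has $\sum_t\omega(\eta_t)=\infty$. Hence *without smoothing, no schedule prunes*, even though a pruned minimizer is a true local minimum of the energy. In particular, an optimal sparse representation in $\Omega$ with a superfluous dimension is almost never the limit of training.

For $p>p^*$ we obtain a condition like that of Robbins and Monro [1951], with exponent $\alpha$ in place of $2$, although the dynamics need contain no noise. For example, when $p=1/2$, steps $\eta_t\propto t^{-\xi}$ with $0<\xi\le1$ prune exactly when $\xi>3/4$. At $p=p^*$, the steps $1/t$ fail and the steps $1/(t\log t)$ succeed.

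### 3.2 On the Lifetime of a Pruned Dimension

Theorem 2 follows from a quantitative statement about gates that are already small. Let $a\in\mathbb R^m$ now denote only those gates, and absorb everything else into $w\in\mathbb R^N$. Locally, (2) has the form

$$a_{t+1}=T_t(a_t)-\eta_tU_t(a_t,w_t),\qquad w_{t+1}=w_t-\eta_tV_t(a_t,w_t),\tag{3}$$

where $T_t(a)=a-\eta_t\psi'_{\gamma_t}(a)$ acts coordinatewise. Assume that $U_t,V_t$ are $C^2$ on $\mathbb R^{m+N}$, and that their components and partial derivatives through order two are bounded by $L$.

**Theorem 3** *There are positive constants $c,C,s_*$ depending only on $(p,m)$, and $\delta_0>0$ depending only on $(p,m,N,L,\Gamma)$, for which the following holds. Let $\delta\le\delta_0$. Let $\eta_t$ be nonincreasing, with $s_t:=\eta_t/\delta^{2-p}\le s_*$ and $\gamma_t\le\Gamma\eta_t^{2/(1-p)}$. Fix $w_0$, draw $a_0$ uniformly from $[-\delta,\delta]^m$, and let $\tau=\inf\{t:\|a_t\|_\infty>\delta\}$. Then:*

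*(a) $\mathbb E\sum_{t<\tau}\omega(s_t)\le C$.*

*(b) $\mathbb P(\tau\le t_1)\le C\big(\omega(s_0)/s_0+\sum_{t<t_1}\omega(s_t)\big)$ for every $t_1$.*

*(c) If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $a_t\to0$ almost surely on $\{\tau=\infty\}$.*

*(d) If $s_t\equiv s$, then $c/\omega(s)\le\mathbb E\tau\le C/\omega(s)$.*

The natural clock for training is the accumulated step size. Below $p^*$, part (a) reads

$$\mathbb E\sum_{t<\tau}\eta_t\le C\delta^{2-p}.$$

Thus *the expected training time before a pruned dimension revives has a bound that does not depend on the step size*. At $p^*$, a constant step $\eta$ buys time of order $\log(1/\eta)$. Above $p^*$, it buys time of order $\eta^{1-\alpha}$.

These results require $F$ to be smooth near the limit, which excludes a singular $g$ at exactly zero reconstruction error. A global statement is nevertheless available for arbitrary $g$. Suppose that the codes in (1) are optimized directly, without gates, and that the decoder ignores one latent coordinate. After a constant rescaling of the steps, the corresponding row obeys

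$$z_{t+1}=z_t-\eta_t\|z_t\|_2^{p-2}z_t,\qquad z_t\in\mathbb R^n.\tag{4}$$

**Theorem 4** *Let $\eta_t$ be nonincreasing and tend to zero. Then (4) converges to zero for almost every $z_0$ if and only if*

$$\sum_t\eta_t=\infty\qquad\text{and}\qquad\sum_t\omega(\eta_t)<\infty.$$

*If $\sum_t\omega(\eta_t)=\infty$, then almost every trajectory is unbounded.*

### 3.3 Intuition Behind the Golden Ratio

Put $b=1-p$. A gate drifts toward zero until it enters a core of width $\rho=\eta^{1/(1+b)}$, where steps begin to overshoot. Its position $x$ in the core is roughly uniform. From there it is thrown to distance $\eta|x|^{-b}$.

Returning from distance $R$ takes training time of order $R^{1+b}$. The mean return time is therefore governed by

$$\int_0^\rho x^{-b(1+b)}\,dx.$$

This is finite exactly when $b^2+b<1$, that is, when $p>p^*$. If the integral diverges, rare large excursions occupy most of the training time however small $\eta$ is.

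The step that needs proof is "roughly uniform." The dynamics are deterministic, and the gates interact with each other and with weights whose distribution can become arbitrarily concentrated. Lemma 8 handles this interaction.

## 4 Restoring Pruning via $\gamma$-Dependent Smoothing

With an affine decoder, minimizing the VAE loss over the encoder variances produces terms $\log(\gamma+\|\cdot\|_2^2)$, where $\gamma$ is the decoder variance [Dai et al., 2021, Eq. (11)]. That paper argues that lowering $\gamma$ gradually helps optimization. For (2) we can say how gradually it must be lowered.

**Theorem 5** *Let $p<1$ and $F_t=F$, and run (2) with a strongly smoothed schedule. Every pruned minimizer has a neighborhood from all of whose points the iteration converges to that minimizer, provided the starting time $t_0$ is large enough.*

For the logarithmic penalty, Theorems 2 and 5 meet: $\gamma_t/\eta_t^2\to\infty$ suffices, while $\gamma_t=O(\eta_t^2)$ fails almost surely. This threshold lies far below the level $\gamma_t\gtrsim\eta_t$ suggested by the usual rule that steps should not exceed the inverse curvature.

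For power laws, the two theorems cover every case. Let $\eta_t\propto t^{-\xi}$ and $\gamma_t\propto t^{-\zeta}$, with $0<\xi\le1$ and $\zeta>0$. Pruned minimizers attract in the sense of Theorem 2(b) if and only if

$$\zeta<\frac{2\xi}{1-p}\qquad\text{or}\qquad\xi>(1-p)(2-p).$$

## 5 Conclusion

We have shown two things about infinite gradients at pruned solutions:

- Decreasing the step size can accommodate $|a|^p$ exactly when $p\ge(3-\sqrt5)/2$. This range is disjoint from the range $p\le0$ that could guarantee optimal sparse minimizers.
- Below this threshold, some further device is necessary. For smoothing, the required scale is $\eta_t^{2/(1-p)}$.

Our results concern plain gradient steps with prescribed, nonincreasing step sizes. They do not cover momentum, clipping, adaptive methods or explicit thresholding. Nor do they cover the full stochastic VAE, in which $\gamma$ is learned and also weights the data term.

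## 6 Proof of Technical Results

Write $b=1-p>0$. Suppressing the time index, set

$$\rho=\eta^{1/(1+b)},\qquad\epsilon=(\eta/\delta)^{1/b},\qquad s=(\rho/\delta)^{1+b},\qquad\text{so that }\ \epsilon/\rho=s^\alpha.$$

The constants $c,C$, and those implicit in $\asymp$, depend only on $(p,m)$ and may change from line to line. Let $\vartheta_0=2^{-(3+b)/2}$, and choose $\delta_0\le1$ with $L\le\vartheta_0\delta_0^{-b}$.

Under the hypotheses of Theorem 3, $\sqrt\gamma/\epsilon\le\sqrt\Gamma\delta^{1/b}$. Decreasing $\delta_0$ therefore makes $\sqrt\gamma/\epsilon$ as small as needed. Decreasing $s_*$ does the same for $\epsilon/\rho$ and $\rho/\delta$. In particular, $L\eta\le\delta$ and $\sqrt\gamma\le\epsilon\le\rho\le\delta/8$.

### 6.1 One-Step Estimates

Let $a\ne0$ be a scalar and $a'=T(a)-\eta u$ with $|u|\le L$. Since $|\psi_\gamma'(a)|\le|a|^{-b}$,

$$|a'-a|\le2\eta\min(|a|,\delta)^{-b}.\tag{5}$$

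If $\sqrt\gamma\le|a|\le\delta$, then $|\psi_\gamma'(a)|\ge2\vartheta_0|a|^{-b}$. Hence

$$a'=a-\vartheta\eta\,\mathrm{sgn}(a)|a|^{-b}\qquad\text{for some }\vartheta\in[\vartheta_0,2],\tag{6}$$

and consequently

$$|a'|\le\max\big(|a|-\vartheta_0\eta\delta^{-b},\ 2\eta|a|^{-b}\big).\tag{7}$$

Define $Y(a)=\min(|a|,\delta)^{1+b}$ and $G(a)=\min(\eta|a|^{-b},\delta)^{1+b}$. Let $c_0=(\vartheta_0/2)^{1/(1+b)}$.

**Lemma 6** *The increment $\Delta=Y(a')-Y(a)$ satisfies*

$$-C\eta+c\,G(a)\mathbf 1\{\epsilon\le|a|\le c_0\rho\}\ \le\ \Delta\ \le\ -c\eta\mathbf 1\{|a|\le\delta\}+C\,G(a)\mathbf 1\{|a|\le2\rho\}.$$

*Moreover, $\int_\epsilon^{c_0\rho}G\asymp\int_0^{2\rho}G\asymp\delta^{1+b}\epsilon\,s/\omega(s)$.*

*Proof.* If $|a|>\delta$, then $\Delta\le0$, and (5) gives $\Delta\ge-2(1+b)\eta$.

If $2\rho\le|a|\le\delta$, the step (6) does not cross zero. Then $|a|^{1+b}-|a'|^{1+b}$ lies between $\vartheta\eta$ and $(1+b)\vartheta\eta$.

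If $|a|\le2\rho$, then $Y(a)\le C\eta$ and $G(a)\ge c\eta$. Also $|a'|\le C\eta|a|^{-b}$ by (5), so $Y(a')\le CG(a)$. If in addition $\epsilon\le|a|\le c_0\rho$, then (6) gives $|a'|\ge(\vartheta_0/2)\eta|a|^{-b}$, so $Y(a')\ge cG(a)$. These cases prove both inequalities.

Finally, $G(x)=\delta^{1+b}\min\big(1,(x/\epsilon)^{-1/\alpha}\big)$ for $x>0$, and $\rho/\epsilon=s^{-\alpha}$. After division by $\delta^{1+b}\epsilon$, both integrals have order $s^{1-\alpha}$, $\log(1/s)$ or $1$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. ∎

### 6.2 An Auxiliary Process with Full Branches

We modify the dynamics only on steps that leave $[-\delta,\delta]^m$. Let $\mathcal D=\{a:|T(a)|<3\delta\}$, omitting $0$ if $\gamma=0$. Define an odd $C^2$ diffeomorphism $\Xi:(-3\delta,3\delta)\to\mathbb R$ by

$$\Xi'(y)=1+v^{2+b},\qquad v=\frac{(|y|-2\delta)_+}{3\delta-|y|}.$$

It is the identity on $[-2\delta,2\delta]$. Put $\widetilde T=\Xi\circ T$ on $\mathcal D$.

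**Lemma 7** *The set $\mathcal D$ consists of at most three open intervals, and $\widetilde T$ maps each of them diffeomorphically onto $\mathbb R$. For some $B$ and $c_1\in(0,1)$ depending only on $p$,*

$$|\widetilde T'|\ge1+cs,\qquad\frac{|\widetilde T''|}{|\widetilde T'|^2}\le\frac B\rho\Big(1-\frac1{|\widetilde T'|}\Big)\quad\text{on }\mathcal D,\tag{8}$$

*and $\mathcal D$ is disjoint from $[c_1\epsilon/2,c_1\epsilon]$.*

*Proof.* With $R=\sqrt{a^2+\gamma}$,

$$\psi_\gamma''=(\gamma-ba^2)R^{-3-b},\qquad|\psi_\gamma'''|\le CR^{-2-b}.$$

Suppose $\gamma>0$, and let $\mathcal Z=\{a:\gamma/(2b)\le a^2\le2\gamma/b\}$. On $\mathcal Z$ we have $|a|\le\delta$ and

$$\eta|\psi_\gamma'|\ge c\delta(\epsilon/\sqrt\gamma)^b\ge4\delta.$$

Thus $|T|\ge3\delta$ on $\mathcal Z$, with sign opposite to that of $a$.

Off $\mathcal Z$, $|\psi_\gamma''|\asymp R^{-1-b}$. On the two unbounded components of the complement of $\mathcal Z$, $T'=1+\eta|\psi_\gamma''|$. On the middle component, $T'=1-\eta\psi_\gamma''$, and $\eta\psi_\gamma''\ge4$ because $R/\rho$ is small. So $T$ is strictly monotone on each component and covers $(-3\delta,3\delta)$. If $\gamma=0$, the same holds for the two half-lines. This proves the first assertion.

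In all cases $|T'|-1\asymp(\rho/R)^{1+b}$ on $\mathcal D$. Since $\mathcal D\subset(-4\delta,4\delta)$, we get $|T'|\ge1+cs$. We also have $R|T'|\ge c\rho$ and $|T''|\le C(|T'|-1)/R$. Hence $T$ itself satisfies (8).

Next, $(1+v)^2\le4\Xi'$ and $(\rho/\delta)v^{1+b}\le v^{2+b}+s$. Therefore

$$\frac{|\Xi''|}{\Xi'^2}=\frac{(2+b)v^{1+b}(1+v)^2}{\delta\,\Xi'^2}\le\frac{4(2+b)}\rho\Big(1-\frac1{\Xi'}+s\Big).$$

The chain rule gives $\widetilde T''/\widetilde T'^2=\Xi''/\Xi'^2+T''/(\Xi'T'^2)$. Each of $s$, $1-1/\Xi'$ and $1-1/|T'|$ is at most $C(1-1/|\widetilde T'|)$, which proves (8).

Finally, choose $c_1$ with $2\vartheta_0c_1^{-b}=4$. On $[c_1\epsilon/2,c_1\epsilon]$ we have $a\ge\sqrt\gamma$, so $\eta\psi_\gamma'(a)\ge4\delta$ and $T(a)\le-3\delta$. ∎

The *auxiliary process* $(\tilde a_t,\tilde w_t)$ follows (3) with $\widetilde T_t$ in place of $T_t$. It is killed during step $t$ if $\tilde a_t\notin\mathcal D_t^m$.

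To control its law we use measures carried by graphs, in the spirit of the standard pairs of Dolgopyat [2004]. In the rest of this subsection all norms are $\ell_1$ norms, and $K=\max(16B,1)$. Call a finite measure *$\rho$-regular* if it is the image of $f(a)\,da$ under $a\mapsto(a,W(a))$, where $W:\mathbb R^m\to\mathbb R^N$ is $C^2$, $f>0$ is $C^1$, and for all $i,j$,

$$\|\partial_jW\|\le1,\qquad\|\partial_i\partial_jW\|\le K/\rho,\qquad|\partial_j\log f|\le K/\rho.$$

**Lemma 8** *For $\delta_0$ small enough, one auxiliary step maps the surviving part of a $\rho$-regular measure to a finite sum of $\rho$-regular measures.*

*Proof.* Restrict to a box $I_1\times\dots\times I_m$ whose factors are components of $\mathcal D$. Put

$$\widehat U(a)=U(a,W(a)),\qquad\Phi(a)=\widetilde T(a)-\eta\widehat U(a),\qquad H(a)=W(a)-\eta V(a,W(a)).$$

Let $C'$ denote constants depending only on $(p,m,N,L)$. The functions $\widehat U$ and $V(a,W(a))$ have first derivatives bounded by $C'$ and second derivatives bounded by $C'K/\rho$.

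Write $\Lambda=\mathrm{diag}(\widetilde T'(a_j))$ and $\sigma_j=1-1/|\Lambda_j|$. By (8), $\sigma_j\ge c\eta\delta^{-1-b}$. We may therefore choose $\delta_0$ so that $C'\eta\le\sigma_j/8$ for each of the finitely many constants $C'$ below.

The equation $\Phi(a)=y$ is equivalent to $a=\widetilde T^{-1}(y+\eta\widehat U(a))$, using the inverse branches that lead into the box. The right side is a contraction of $\mathbb R^m$. Also $J=D\Phi=\Lambda-\eta D\widehat U$ is invertible. Thus $\Phi$ is a $C^2$ diffeomorphism from the box onto $\mathbb R^m$, and the image measure is described by

$$W^+=H\circ\Phi^{-1},\qquad f^+=(f/|\det J|)\circ\Phi^{-1}.$$

Let $v^j$ be the $j$-th column of $J^{-1}$. Then $\Lambda v^j=\mathbf e_j+\eta D\widehat U\,v^j$, where $\mathbf e_j$ is the $j$-th basis vector. It follows that

$$\|v^j\|\le\frac{1-\sigma_j}{1-C'\eta}\le1-\frac{\sigma_j}2,\qquad\|\Lambda v^j\|\le2,\qquad\sum_l\sigma_l|\Lambda_lv^j_l|\le\sigma_j+C'\eta\le2\sigma_j.$$

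By (8), $|\widetilde T''(a_l)|\le(B/\rho)\sigma_l\Lambda_l^2$. So whenever numbers $y_l$ satisfy $|\Lambda_ly_l|\le2$ for all $l$,

$$\sum_l|\widetilde T''(a_l)\,y_l\,v_l^j|\le\frac{4B\sigma_j}\rho\le\frac K\rho\cdot\frac{\sigma_j}4.\tag{9}$$

We now check the three conditions. First,

$$\|\partial_jW^+\|=\|DH\,v^j\|\le(1+C'\eta)(1-\sigma_j/2)\le1.$$

Second, $\partial_i\partial_jW^+=D^2H[v^i,v^j]-DW^+\,D^2\Phi[v^i,v^j]$. Applying (9) with $y_l=v^i_l$ gives

$$\|\partial_i\partial_jW^+\|\le\frac K\rho\Big(1-\frac{\sigma_j}2+\frac{\sigma_j}4+2C'\eta\Big)\le\frac K\rho.$$

Third,

$$\partial_{v^j}\log|\det J|=\sum_lv^l_l\,\widetilde T''(a_l)\,v^j_l-\eta\,\mathrm{tr}\big(J^{-1}\partial_{v^j}D\widehat U\big).$$

Applying (9) with $y_l=v^l_l$ gives

$$|\partial_j\log f^+|\le\frac K\rho\Big(1-\frac{\sigma_j}2+\frac{\sigma_j}4+C'\eta\Big)\le\frac K\rho.$$

Summing over the boxes completes the proof. ∎

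### 6.3 Proof of Theorem 3

For (a)–(c), we instead draw the coordinates of $a_0$ independently from the Cauchy law with scale $\delta$. The uniform law is at most $\pi^m$ times this law, so it suffices to bound the relevant events within $\{\tau\ge1\}$.

The new initial law is $\rho_0$-regular, with $W\equiv w_0$. Let $A_t$ be the event that the auxiliary process is alive at time $t$. Since $\rho_t$ is nonincreasing, Lemma 8 shows that its law on $A_t$ is a finite sum of $\rho_t$-regular measures.

Fix a coordinate $k$, and let $f_t$ be the sub-probability density of $\tilde a_{t,k}$ on $A_t$. The bound $f(a+x\mathbf e_k)\le e^{K|x|/\rho_t}f(a)$ is preserved by sums and by integrating out the other coordinates. Hence

$$f_t(x)\asymp f_t(0)\qquad\text{for }|x|\le2\rho_t.\tag{10}$$

In particular, surviving gates are almost surely nonzero. If a true step ends in $[-\delta,\delta]^m$, then $|T_t(a_{t,j})|\le2\delta$ for all $j$. So on $\{\tau>t\}$ the auxiliary process is almost surely alive and agrees with the true process through time $t$.

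Put $\chi_t=\epsilon_tf_t(0)$. By Lemma 7 and (10), the process is killed during step $t$ with probability at least $c\chi_t$. These events are disjoint, so

$$\sum_t\chi_t\le C.\tag{11}$$

Let $\Delta_t$ be the increment of $Y$ in coordinate $k$ under a true step from the auxiliary state. A surviving auxiliary step produces the same value of $Y$: either the two steps agree in that coordinate, or both end with magnitude at least $\delta$. Define

$$y_t=\delta^{-1-b}\,\mathbb E[Y(\tilde a_{t,k});A_t],\qquad y_t^+=y_t+\mathbb P(A_t^c).$$

Both lie in $[0,1]$, and

$$y_{t+1}-y_t\le\delta^{-1-b}\,\mathbb E[\Delta_t;A_t]\le y^+_{t+1}-y^+_t.$$

Multiply by $\beta_t=\omega(s_t)/s_t$, which is nonincreasing and at most one. Lemma 6 and (10) give

$$\beta_t(y_{t+1}-y_t)\le-c\,\omega(s_t)\,\mathbb P(\tau>t)+C\chi_t,\tag{12}$$

$$\beta_t(y^+_{t+1}-y^+_t)\ge-C\omega(s_t)+c\chi_t.\tag{13}$$

By summation by parts, every partial sum of either left side has absolute value at most $\beta_0$.

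*(a)* Sum (12) and use (11).

*(b)* Summing (13) gives

$$\sum_{t<t_1}\chi_t\le C\Big(\beta_0+\sum_{t<t_1}\omega(s_t)\Big).\tag{14}$$

By (7), the event $\tau=t+1$ requires $|a_{t,k}|\le2^{1/b}\epsilon_t$ for some $k$. By (10), each coordinate contributes probability at most $C\chi_t$. Sum over $t$ and $k$.

*(c)* Fix $\delta'\in(0,\delta)$ and put $r_t=(2\delta/\delta')^{1/b}\epsilon_t$. Eventually $r_t\le2\rho_t$. By (10), (11) and the Borel–Cantelli lemma, almost surely on $\{\tau=\infty\}$ we have $|a_{t,k}|>r_t$ for all large $t$. Then (7) gives

$$|a_{t+1,k}|\le\max\big(|a_{t,k}|-\vartheta_0\eta_t\delta^{-b},\ \delta'\big).$$

Since $\sum_t\eta_t=\infty$, it follows that $\limsup_t|a_{t,k}|\le\delta'$. Let $\delta'\to0$ along a sequence.

*(d)* Return to the uniform initialization. The upper bound is (a). If $p\ge p^*$, decrease $s_*$ so that $C\omega(s)/s\le1/4$. Then (b) gives $\mathbb P(\tau>t_1)\ge1/2$ for $t_1=\lfloor1/(4C\omega(s))\rfloor$, which yields the lower bound.

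If $p<p^*$, then with probability $2^{-m}$ all gates start with magnitude at least $\delta/2$. By (6), until one falls below $\delta/4$, each moves toward zero by at most $Cs\delta$ per step. On this event $\tau\ge c/s=c/\omega(s)$. ∎

### 6.4 Proofs of Theorems 2 and 5

**Localization.** Take a point of $\Omega$ whose set $S$ of zero gates is nonempty. Choose a closed ball around it, inside $\Omega$, on which the other gates are nonzero. Absorb those gates into $w$. Multiply all forces except $\psi'_{\gamma_t}(a_k)$, $k\in S$, by a smooth cutoff supported in this ball and equal to one on a smaller open ball $\mathcal B$. This gives a system (3), with $L$ independent of $t$, that agrees with (2) on $\mathcal B$.

For fixed $\delta$, the series $\sum_t\omega(s_t)$ and $\sum_t\omega(\eta_t)$ converge or diverge together. Also $s_t\le s_*$ for all large $t$.

**Theorem 2(a).** Let $\mathcal N=\mathcal B\cap\{\|a_S\|_\infty<\delta_0\}$. Start at any sufficiently large time $t_0$. For each initial $w$, Theorem 3(a) gives $\tau<\infty$ almost surely. By Fubini's theorem, the states at time $t_0$ that remain in $\mathcal N$ forever form a null set. By Remark 1, so do their preimages at time zero.

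Countably many such neighborhoods cover the points of $\Omega$ with a zero gate. A trajectory converging to one of these points eventually remains in one of these neighborhoods. A countable union over neighborhoods and times finishes the proof.

**Theorem 2(b).** Let $(0,w^*)$ be the pruned minimizer in the localized coordinates, and let $E(w)$ be the restricted energy from Remark 2. Choose $r$ so that $\nabla^2E\succeq\lambda I$ with $\lambda>0$ on $\|w-w^*\|_2\le r$, and so that this ball, multiplied by a small cube of gates, lies in $\mathcal B$. On this product set, $V_t(a,w)=\nabla E(w)+O(\|a\|_\infty+\gamma_t)$. Hence for large $t$ and some constant $C''$,

$$\|w_{t+1}-w^*\|_2\le(1-\lambda\eta_t)\|w_t-w^*\|_2+C''\eta_t(\|a_t\|_\infty+\gamma_t).\tag{15}$$

Choose $\delta\le\delta_0$ small, with $C''\delta\le\lambda r/2$, and set $\mathcal N=(-\delta,\delta)^m\times\{\|w-w^*\|_2<r\}$. For large $t_0$, (15) keeps $w_t$ in its ball until time $\tau$. Since $\sum_t\eta_t=\infty$, (15) also gives $w_t\to w^*$ whenever $\tau=\infty$ and $a_t\to0$.

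The hypothesis $\sum_t\omega(\eta_t)<\infty$ forces $p\ge p^*$, so $\omega(s_t)/s_t\to0$. Theorem 3(b) therefore gives $\mathbb P(\tau<\infty)\to0$ as $t_0\to\infty$, uniformly in the initial $w$. Theorem 3(c) completes the proof.

**Theorem 5.** Use the same construction of $\mathcal N$. The only condition needed from $\delta_0$ is now $L\le\vartheta_0\delta^{-b}$, which suffices for (6). Since $|\psi_\gamma'|\le\gamma^{-b/2}$, strong smoothing gives

$$\ell_t:=\sqrt{\gamma_t}+\eta_t\big(\gamma_t^{-b/2}+L\big)\to0.$$

Consider a gate with $|a_{t,k}|\le\delta$. If $|a_{t,k}|<\sqrt{\gamma_t}$, or if the step crosses zero, then $|a_{t+1,k}|\le\ell_t$. Otherwise (6) applies without a crossing. Thus

$$|a_{t+1,k}|\le\max\big(|a_{t,k}|-\vartheta_0\eta_t\delta^{-b},\ \ell_t\big).$$

For large $t_0$, every gate stays in $[-\delta,\delta]$ and tends to zero. Now apply (15). ∎

### 6.5 Proof of Theorem 4

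Each trajectory stays on a line through the origin. By polar coordinates, it suffices to treat $a_{t+1}=T_t(a_t)$ with $\gamma_t=0$. These maps pull null sets back to null sets, so we may discard finitely many initial steps.

If $\sum_t\eta_t<\infty$, a trajectory with $|a_0|>1+\sum_t\eta_t$ never enters $[-1,1]$. Hence divergence of this sum is necessary.

Suppose $\sum_t\omega(\eta_t)=\infty$. By Theorem 3(a), almost no trajectory eventually stays in $[-\delta_0,\delta_0]$. The rescaling $(a,\eta)\mapsto(a/M,\eta/M^{1+b})$ preserves both the recursion and the divergence of this series. Letting $M$ range over the positive integers shows that almost every trajectory is unbounded.

Finally, suppose $\sum_t\eta_t=\infty$ and $\sum_t\omega(\eta_t)<\infty$. Fix $\delta=\delta_0$ and a Cauchy initialization with scale $\delta$. Each half-line is mapped by $T$ onto $\mathbb R$, with $T'\ge1$. Moreover,

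$$|T''|=(1+b)\frac{T'-1}{|a|},\qquad|a|T'\ge c\rho.$$

So for some $K\ge1$ depending only on $p$, we have $|T''|/T'^2\le(K/\rho)(1-1/T')$ everywhere off zero. If $|(\log f)'|\le K/\rho$, the density pushed forward through either branch satisfies

$$|(\log f^+)'|\le\frac K{\rho T'}+\frac{|T''|}{T'^2}\le\frac K\rho.$$

Thus (10) holds for the true process, with no killing. The derivation of (14) applies unchanged and gives $\sum_t\chi_t<\infty$.

As in the proof of Theorem 3(c), for each $\delta'\in(0,\delta)$ we almost surely have $\eta_t|a_t|^{-b}\le\delta'$ for all large $t$. From then on,

$$|a_{t+1}|\le\max\big(|a_t|-\eta_t|a_t|^{-b},\ \delta'\big).$$

The trajectory is therefore bounded, say by $M$. Its magnitude falls by at least $\eta_tM^{-b}$ per step until it enters $[-\delta',\delta']$, where it remains. Since $\sum_t\eta_t=\infty$ and $\delta'$ is arbitrary, $a_t\to0$ almost surely. ∎
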